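# The bias of regularized Wasserstein gradient flows on the torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a regularized Wasserstein gradient flow follows the diffusion it is meant to approximate. Frogner and Poggio proposed such flows with a general convex regularizer, but their convergence theory has been developed for entropy. We treat all finite, separable, strictly convex, differentiable and superlinear regularizers. The setting is a Fokker–Planck equation with smooth potential on the flat $d$-torus, with positive Lipschitz initial densities and exactly solved steps.

One explicit function $\ell$ of the density governs the bias. For nonconstant potentials we bound the worst-case error from below in terms of $\ell$, with a constant independent of the regularizer and of the timestep $\tau$. As $\tau\to0$, the scheme is consistent for all potentials if and only if $\ell\to0$. If $\ell$ has a finite limit, the scheme converges in $L^1$ to the solution of an equation with an additional nonlinear diffusion, and we characterize the diffusions that arise.

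For the $L^2$ regularizer with small weight $\gamma$ and a nonconstant potential, the worst-case weak error lies between $c\min\{1,\gamma^{2/(d+2)}/\tau\}$ and $C(\tau+\gamma^{2/(d+2)}/\tau)$. When $\gamma$ is proportional to $\tau^{(d+2)/2}$, a porous medium term with exponent $(d+4)/(d+2)$ appears.

## 1 Introduction

Predicting and filtering a diffusion both require propagating a density through time. Jordan, Kinderlehrer and Otto [1] showed that this can be done by repeating the variational step
$$\rho_i=\operatorname*{argmin}_\rho\ \mathcal W_2^2(\rho,\rho_{i-1})+2\tau f(\rho),$$
where $f$ is the free energy. Frogner and Poggio [2] turned this into an inference method. They add a convex penalty $\gamma\iint\bar R(\pi)$ on the transport plan $\pi$, which makes the dual problem unconstrained, and then solve the dual by Monte Carlo. Their quantitative experiments use $\bar R(u)=u^2$.

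Their consistency theorem compares the sampled program with the *regularized* step. They list regularization as a source of bias, but do not bound it. This bias persists with unlimited samples and an unrestricted function class, so it limits what improvements to those parts of the method can achieve.

In this paper we quantify that limit for Fokker–Planck equations on the torus. The regularizer may change arbitrarily with $\tau$. We show that it acts through an additional internal energy, computed by inverting one scalar function. This gives a lower bound valid at every timestep, an exact criterion for consistency, and a description of all limits in which the additional energy stays finite. For example, with a nonconstant potential the $L^2$ regularizer needs $\gamma=o(\tau^{(d+2)/2})$, whereas entropy needs only $\gamma=o(\tau)$.

Section 2 gives the setting and earlier work, and Section 3 defines the additional energy. Section 4 states the error bounds and Section 5 the limit equations. Section 6 applies them to the choices made in [2]. Proofs are in the appendices.

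## 2 Background and related work

### 2.1 Notation

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, $d\ge1$, and $\Omega=[-\frac12,\frac12)^d$. For $x,y\in\mathcal X$, let $z\in\Omega$ represent $x-y$, so that $|z|^2$ is the squared distance. We use the coordinates $(x,y)$ and $(x,z)$ interchangeably. Integrals in $z$ are over $\Omega$ unless stated otherwise. Densities are taken with respect to Lebesgue measure.

### 2.2 Diffusions and the regularized step

Fix $w\in C^\infty(\mathcal X)$ and let $f(\mu)=\int w\mu+\mu(\log\mu-1)$. Write $S_t$ for the semigroup of the Fokker–Planck equation
$$\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla w),$$
and $\rho_w=e^{-w}/\int e^{-w}$ for its equilibrium.

A **regularizer** is a continuous, strictly convex function $R:[0,\infty)\to\mathbb R$ that is differentiable on $(0,\infty)$ and satisfies $R(u)/u\to\infty$ as $u\to\infty$. The weight $\gamma$ is absorbed into $R$. Put
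$$E(\pi)=\iint |z|^2\pi+R(\pi).$$
Given a positive continuous $\nu$, minimize $E(\pi)+2\tau f(\mu)$ over densities $\pi\ge0$ with second marginal $\nu$, where $\mu$ denotes the first marginal. Write $J\nu$ for the optimal $\mu$. This is the proximal operator of [2, Section 3.1].

Fix $T>0$ and $K\ge2\operatorname{Lip}(w)$. Let $\mathcal K$ be the set of probability densities with $K$-Lipschitz logarithm. Throughout, $\tau\le1$. For $\tau=T/m$, the worst-case weak error is
$$\operatorname{Err}(R,\tau)=\sup_{\rho_0\in\mathcal K}\ \sup_{\|\varphi\|_{C^4}\le1}\Big|\int\varphi\,(J^m\rho_0-S_T\rho_0)\Big|.$$
Lower bounds on $\operatorname{Err}$ also hold, up to constants, for the worst-case error in total variation or Wasserstein distance.

### 2.3 Bias of regularized transport

**Entropic gradient flows.** Peyré [3] introduced the entropic scheme. Carlier, Duval, Peyré and Schmitzer [4] proved its convergence when $\gamma|\log\gamma|=O(\tau^2)$. The closest result to ours is due to Baradat, Hraivoronska and Santambrogio [5], who show that $\gamma$ proportional to $\tau$ adds a linear diffusion. Baradat and Cherf [6] obtain a Wasserstein error $O(\sqrt{\gamma/\tau}+\sqrt\tau)$ under convexity assumptions, and [7] refines their comparison of the entropic and classical schemes. These works allow more general free energies and initial data than we do. However, [5, 6] rely on the dynamic formulation of the Schrödinger problem, which is specific to entropy. We know of no earlier convergence theorem for the $L^2$ scheme.

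**Other regularizers.** For a single transport problem with fixed marginals, Eckstein and Nutz [8] give convergence rates. Mordant and Zhang [9] and Garriz-Molina, González-Sanz and Mordant [10] relate quadratic regularization to Barenblatt profiles of the porous medium equation. Cardoso-Perelló, González-Sanz and Nutz [11] find sharp asymptotics for power penalties, and Yang [12] studies local profiles for more general penalties through a Fenchel–Young residual. The profiles of Section 3 are the counterparts of theirs for a Lebesgue reference measure. Our task is to follow their effect over $T/\tau$ steps, uniformly in $R$.

**Techniques.** The $L^1$ contraction of the unregularized step is due to Jacobs, Kim and Tong [13]; see also the comparison principles of Léger and Sylvestre [14]. We prove the version we need. Our compactness argument uses a discrete form of velocity averaging [15].

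## 3 Effective free energy of a regularizer

Define
$$\psi(s)=\sup_{u\ge0}\{su-R(u)\},\qquad \Psi(t)=\int\psi(t-|z|^2)\,dz.$$
Both $\psi'$ and $\Psi'$ are continuous, increase from $0$ to $\infty$, and are strictly increasing where positive. For $r>0$, define $\lambda(r)$ by $\Psi'(\lambda(r))=r$, and set
$$k_r(z)=\psi'(\lambda(r)-|z|^2).$$
The profile $k_r$ has mass $r$. It is nondecreasing in $r$ and nonincreasing in $|z|$. By Fenchel's inequality, it minimizes
$$\mathcal E(k)=\int |z|^2k+R(k)\,dz$$
among densities of mass $r$. The minimum is $U(r)=r\lambda(r)-\Psi(\lambda(r))$, and $U'=\lambda$.

The quantities that govern the flow are
$$\ell(r)=\frac{\lambda(r)-\lambda(1)}{4\tau},\qquad V(r)=\int_1^r\ell,\qquad P(r)=r\ell(r)-V(r).\tag{1}$$
They act as an additional chemical potential, internal energy and pressure. The functions $\ell$ and $P$ are increasing, $V\ge0$, and
$$U(r)=U(1)+\lambda(1)(r-1)+4\tau V(r),\qquad \Psi(\lambda(r))=\Psi(\lambda(1))+4\tau P(r).\tag{2}$$

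## 4 Error of inference

### 4.1 Lower bound

The unregularized step preserves $\rho_w$. For nonconstant $w$, every regularized step has a biased equilibrium, and the same observable $1/\rho_w$ always detects the bias.

**Proposition 1 (Lower bound).** *For every regularizer and timestep, $J$ has a fixed point $\rho_*\in\mathcal K$ with*
$$\int\frac{\rho_*-\rho_w}{\rho_w}\ \ge\ \operatorname{KL}(\rho_*\,|\,\rho_w)+\int V(\rho_*).\tag{3}$$
*If $\min\rho_w<r_-<1<r_+<\max\rho_w$, then*
$$\operatorname{Err}(R,\tau)\ \ge\ c\min\{1,\ \ell(r_+)-\ell(r_-)\},$$
*where $c>0$ depends only on $d,w,T,r_\pm$.*

### 4.2 Consistency

There are constants $0<a<1<b$, depending only on $d,w,K$, such that all iterates started in $\mathcal K$ take values in $[a,b]$ (Appendix A). Put
$$\alpha=\ell(b)-\ell(a),\qquad \sigma^2=\int|z|^2k_b\,dz.$$

**Proposition 2 (Upper bound).** *For every regularizer, $\operatorname{Err}(R,\tau)\le C(\alpha+\sigma+\sqrt\tau)$, where $C$ depends only on $d,w,K,T$.*

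For a sequence $(R_n,\tau_n)$, let $\ell_n$ be the corresponding function (1).

**Proposition 3 (Criterion for consistency).** *Let $R_n$ be any regularizers and $\tau_n=T/m_n\to0$. Then $\operatorname{Err}(R_n,\tau_n)\to0$ for every smooth $w$ and every $K\ge2\operatorname{Lip}(w)$ if and only if $\ell_n(r)\to0$ for every $r>0$.*

## 5 Limit equations

### 5.1 Convergence

When $\ell_n$ has a finite limit, the scheme follows the gradient flow of $f+\int V$.

**Proposition 4 (Limit equation).** *Let $R_n$ be any regularizers and $\tau_n\to0$. Suppose that $\ell_n(r)\to\ell(r)\in\mathbb R$ for every $r>0$, and define $P$ from $\ell$ by (1). For every positive Lipschitz probability density $\rho_0$ and every $T>0$,*
$$\max_{i\tau_n\le T}\|J_n^i\rho_0-\rho(i\tau_n)\|_{L^1}\longrightarrow0,$$
*where $\rho$ is the unique weak solution of*
$$\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla w)+\Delta P(\rho),\qquad\rho(0)=\rho_0.\tag{4}$$

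Here a weak solution is a distributional solution in $C([0,T];L^2)$, with values in a compact subset of $(0,\infty)$, such that $\rho,P(\rho)\in L^2(0,T;H^1)$.

No uniform convexity or smoothness of the $R_n$ is assumed. The rescaled profiles may become discontinuous, develop heavy tails, or concentrate part of their mass at a point.

### 5.2 Attainable diffusions

Call a nondecreasing function $\Theta:\mathbb R\to[0,\infty]$ **admissible** if it is not identically zero and
$$M_\Theta(t)=\int_{\mathbb R^d}\Theta(t-|z|^2)\,dz$$
is finite for some $t$.

**Proposition 5 (Classification).** *Fix $\tau_n\to0$. A function $\ell:(0,\infty)\to\mathbb R$ is the pointwise limit of $\ell_n$ for some regularizers $R_n$ if and only if $\ell(1)=0$ and*
$$\ell(r)=\sup\{t:M_\Theta(t)\le r\}$$
*for an admissible $\Theta$. Every such $\ell$ is continuous. For $\kappa>0$ and $q\in\mathbb R$, the additional diffusivity $P'(r)=\kappa r^{q-1}$ is attainable if and only if $q\le1+2/d$.*

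## 6 Application: the method of Frogner and Poggio

### 6.1 Entropic and power regularizers

Let $R(u)=\gamma u^p$ for $p>1$, and $R(u)=\gamma u(\log u-1)$ for $p=1$. Put $\theta_p=2/(2+d(p-1))$, and let $v_d$ be the volume of the unit ball.

**Proposition 6 (Sharp regularization error).** *Fix $p\ge1$ and a nonconstant $w$. There are $\gamma_0,c,C>0$, depending only on $d,p,w,K,T$, such that for $\gamma\le\gamma_0$,*
$$c\min\Big\{1,\frac{\gamma^{\theta_p}}\tau\Big\}\le\operatorname{Err}(R,\tau)\le C\Big(\tau+\frac{\gamma^{\theta_p}}\tau\Big).$$
*If $p=2$, $\tau\to0$ and $\gamma^{2/(d+2)}/\tau\to A\in[0,\infty)$, the limit equation is*
$$\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla w)+\frac{A}{2(d+4)}\Big(\frac{d+2}{v_d}\Big)^{\frac2{d+2}}\Delta\rho^{\frac{d+4}{d+2}}.\tag{5}$$

The bounds match whenever $\gamma^{\theta_p}\ge\tau^2$, since $\operatorname{Err}\le2$.

For a sense of scale, take the values $\gamma=10^{-6}$ and $\tau=1/5$ used in [2], and set $A=\gamma^{2/(d+2)}/\tau$. The coefficient in (5) is about $7\cdot10^{-5}$ for $d=1$ and $2\cdot10^{-2}$ for $d=10$. Entropy with the same parameters adds the diffusivity $\gamma/(4\tau)\approx10^{-6}$ in every dimension. These figures are only indicative, because the experiments in [2] are not on a torus.

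### 6.2 The Monte Carlo constant

The sampling bound of [2, Proposition 3] is proportional to $L_{\rm MC}/\sqrt N$, where $L_{\rm MC}$ is the Lipschitz constant in their Proposition 4. On $\mathcal X$, its definition gives $L_{\rm MC}\ge\max\pi$ whenever the function class contains the exact dual potentials. No regularizer keeps both this constant and the bias small.

**Proposition 7 (Bias versus conditioning).** *Let $w$ be nonconstant. There is $c=c(d,w,T)>0$ such that, for every regularizer with $\operatorname{Err}(R,\tau)\le\varepsilon<c$, the optimal plan from the uniform density satisfies $\max\pi\ge c\,(\varepsilon\tau)^{-d/2}$.*

This concerns the constant in their guarantee. It is not a lower bound on the sampling error itself.

### 6.3 Discussion

Our proofs use the translation invariance of the torus and two-sided bounds on the density. We do not treat boundaries, unbounded domains or other free energies. When some $\ell_n(r)$ is unbounded, we prove inconsistency for some potential but do not identify a limit. We do not claim that the terms $\sigma+\sqrt\tau$ in Proposition 2 are optimal.

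## A The gradient step

In this appendix, inputs are positive continuous functions of arbitrary mass.

**Lemma 1 (Optimality).** *The step has a unique optimal plan. There are a Lipschitz $g$ and a continuous $h$ such that, with $s=g(x)+h(y)-|z|^2$,*
$$\pi=\psi'(s),\qquad J\nu=e^{-g/2\tau-w},\qquad \min g\le\lambda(\nu(y))-h(y)\le\max g.\tag{6}$$

*Proof.* Over continuous pairs, maximize
$$\mathcal D(g,h)=-2\tau\int e^{-g/2\tau-w}+\int h\nu-\iint\psi(s).$$
For fixed $h$, the best $g$ solves $\int\psi'(s)\,dy=e^{-g(x)/2\tau-w(x)}$ at each $x$. It is $L_0$-Lipschitz with $L_0=\max\{\sqrt d,2\tau\operatorname{Lip}(w)\}$. Indeed, if $g(x')-g(x)>L_0\operatorname{dist}(x,x')$, moving from $x$ to $x'$ would not decrease the left side and would strictly decrease the right side.

For fixed $g$, the best $h$ is the unique solution of $\int\psi'(s)\,dx=\nu(y)$. It is continuous, obeys the bounds in (6), and depends $1$-Lipschitz continuously on $g$ in the supremum norm. For $L_0$-Lipschitz $g$ and this $h$,
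$$\mathcal D=-2\tau\int e^{-g/2\tau-w}-g(0)\int\nu+O(1),$$
which tends to $-\infty$ as $|g(0)|\to\infty$. Arzelà–Ascoli gives a maximizer, and it satisfies both marginal equations. Fenchel's inequality then shows that $\psi'(s)$ is optimal. Strict convexity gives uniqueness. ∎

**Lemma 2 (Contraction).** *We have $\int(J\nu-J\nu')_+\le\int(\nu-\nu')_+$. In particular, $J$ preserves order and is nonexpansive in $L^1$.*

*Proof.* Let $A=\{J\nu>J\nu'\}=\{g<g'\}$ and $B=\{h>h'\}$. Then $\pi\le\pi'$ on $A\times B^c$, and $\pi\ge\pi'$ on $A^c\times B$. Hence
$$\int_A(J\nu-J\nu')\le\iint_{A\times B}(\pi-\pi')\le\int_B(\nu-\nu').\qquad∎$$

**Lemma 3 (Fixed points).** *For each $M>0$, $J$ has a fixed point $\rho$ of mass $M$ for which $h-g$ is constant and $\operatorname{Lip}(\log\rho)\le2\operatorname{Lip}(w)$.*

*Proof.* Over continuous $g,g'$ and real $s_0$, maximize
$$-2\tau\int\big(e^{-g/2\tau-w}+e^{-g'/2\tau-w}\big)+Ms_0-\iint\psi\big(g(x)+g'(y)+s_0-|z|^2\big).$$
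As before, we may restrict to $L_0$-Lipschitz $g,g'$. With $t=g(0)+g'(0)+s_0$, the objective is at most
$$[-ce^{-g(0)/2\tau}-Mg(0)]+[-ce^{-g'(0)/2\tau}-Mg'(0)]+[Mt-\psi(t-C)]$$
for some $c,C>0$. Each bracket is bounded above and tends to $-\infty$ at both ends, so a maximizer exists. Symmetry and strict concavity in $(g,g')$ give $g=g'$.

The first-order conditions say that both marginals of $\psi'(g(x)+g(y)+s_0-|z|^2)$ equal $\rho=e^{-g/2\tau-w}$, and that $\int\rho=M$. Thus $J\rho=\rho$.

Fix a shift $e$, let $u=g(\cdot+e)-g$, and let $x$ maximize $|u|$. If $u(x)\ge0$, then $u(x)+u(y)\ge0$ for all $y$. The marginal equation gives $\rho(x+e)\ge\rho(x)$, that is, $u(x)\le2\tau(w(x)-w(x+e))$. The case $u(x)\le0$ is symmetric. Therefore $\operatorname{Lip}(g)\le2\tau\operatorname{Lip}(w)$, which proves the claim. ∎

These fixed points lie between $Me^{-C}$ and $Me^C$, with $C=C(d,w)$. Every $\rho_0\in\mathcal K$ therefore lies between two of them whose masses depend only on $d,w,K$. By Lemma 2, so do all its iterates. This gives the constants $a,b$ of Section 4.2.

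## B Lower bound

*Proof of Proposition 1.* Let $\rho_*$ be the fixed point of mass $1$ from Lemma 3. Fenchel's inequality and its equality case give
$$\iint\big(sk_1-R(k_1)\big)\le\iint\psi(s)=\iint\big(s\pi-R(\pi)\big).$$
The left side is $2\int g+s_0-U(1)$. The right side is $2\int g\rho_*+s_0-E(\pi)$, and $E(\pi)\ge\int U(\rho_*)$. By (2),
$$2\int g\,(\rho_*-1)\ge4\tau\int V(\rho_*).$$
Since $g=-2\tau\log(\rho_*/\rho_w)+\text{const}$, this reads
$$\int\log(\rho_*/\rho_w)\ge\operatorname{KL}(\rho_*|\rho_w)+\int V(\rho_*).$$
Now $\log u\le u-1$ gives (3).

Choose $\varepsilon>0$ so that the sets $\{\rho_w\ge r_++2\varepsilon\}$ and $\{\rho_w\le r_--2\varepsilon\}$ both have measure at least $2\varepsilon$. If $\|\rho_*-\rho_w\|_1>\varepsilon^2$, Pinsker's inequality bounds the right side of (3) below by $\varepsilon^4/2$. Otherwise, by Markov's inequality, the sets $\{\rho_*\ge r_++\varepsilon\}$ and $\{\rho_*\le r_--\varepsilon\}$ both have measure at least $\varepsilon$. On them, $V(\rho_*)$ is at least $\varepsilon\ell(r_+)$ and $-\varepsilon\ell(r_-)$, respectively. In both cases,
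$$\int\rho_*\,(1/\rho_w-1)\ge c\min\{1,\ell(r_+)-\ell(r_-)\}.$$

The smooth function $1/\rho_w-1$ has mean zero under $\rho_w$. By the spectral gap and elliptic regularity for $\mathcal L=\Delta-\nabla w\cdot\nabla$, the series
$$\varphi=\sum_{i\ge0}e^{iT\mathcal L}(1/\rho_w-1)$$
converges in $C^4$. Its sum does not depend on $R$ or $\tau$, and
$$\int\varphi\,(J^m\rho_*-S_T\rho_*)=\int\rho_*(\varphi-e^{T\mathcal L}\varphi)=\int\rho_*(1/\rho_w-1).$$
Dividing by $\|\varphi\|_{C^4}$ finishes the proof. ∎

## C Local equilibrium

### C.1 Profiles

**Lemma 4 (Tails and stability).** *For $r>0$, $t\in\mathbb R$ and $0<\theta<1$,*
$$\int_{\theta|z|^2\ge t-\lambda(r)}\psi'(t-|z|^2)\,dz\le(1-\theta)^{-d/2}r.\tag{7}$$
*If $k\ge0$ has mass $r\le b$ and $\delta=\mathcal E(k)-U(r)$, then*
$$\Big|\int zk\Big|^2\le r\delta,\qquad \int|z|^2|k-k_r|\le C_d\,(\delta+\sigma\sqrt\delta).\tag{8}$$

*Proof.* On the region in (7), $t-|z|^2\le\lambda(r)-(1-\theta)|z|^2$. Rescaling $z$ gives (7).

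Translating $k$ on the torus by $-r^{-1}\int zk$ preserves $\int R(k)$ and lowers the transport cost by at least $|\int zk|^2/r$. This proves the first bound in (8).

For the second, put $s_r=\lambda(r)-|z|^2$, so that $\delta=\int R(k)+\psi(s_r)-s_rk$. Let $\xi=\theta|z|^2\operatorname{sign}(k-k_r)$, where $0<\theta\le\frac12$. Fenchel's inequality at $s_r+\xi$ gives
$$\delta\ge\theta\int|z|^2|k-k_r|-\int\big[\psi(s_r+\xi)-\psi(s_r)-\xi\psi'(s_r)\big].$$
By monotonicity of $\psi'$, the last integral is at most $\theta[N(1-\theta)-N(1+\theta)]$, where
$$N(t)=\int|z|^2\psi'(\lambda(r)-t|z|^2)\,dz.$$
The quantity $t^{1+d/2}N(t)$ is the integral of a fixed nonnegative function over $\sqrt t\,\Omega$, so it is nondecreasing. Hence $N(1-\theta)-N(1+\theta)\le C_d\theta N(1)\le C_d\theta\sigma^2$. We obtain
$$\int|z|^2|k-k_r|\le\delta/\theta+C_d\theta\sigma^2,$$
and optimize over $\theta$. ∎

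Suppose that $\tau_n\to0$ and that $\ell_n(r)$ is bounded in $n$ for each $r$. Applying (7) with $\theta=\frac12$ and small $r$ gives, for every fixed $C_0$,
$$\lim_{L\to\infty}\sup_n\int_{|z|>L\sqrt{\tau_n}}\psi_n'\big(\lambda_n(1)+C_0\tau_n-|z|^2\big)\,dz=0.\tag{9}$$
In particular, $\sigma_n\to0$.

For the rest of this appendix, constants depend only on $d,w,K,T$ and an upper bound for $\alpha$. Put $\eta=\sigma+\sqrt\tau$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,1]$ and $0$ on $[\frac32,\infty)$. For $0<\varrho\le\frac14$, put $v_\varrho(z)=\chi(|z|/\varrho)z$.

**Lemma 5 (Moments).** *For $a\le r\le b$,*
$$\int|z|^2(k_r-k_a)=2d\tau\,(P(r)-P(a))+O(\tau\sigma),\qquad\int|z|^3(k_r-k_a)\le C\tau\sigma.$$
*In particular, the first integral is $O(\tau)$.*

*Proof.* Let $u=\psi(s_r)-\psi(s_a)$. Then
$$0\le u\le4\alpha\tau k_b,\qquad\int u=4\tau(P(r)-P(a)),\qquad\nabla u=-2z(k_r-k_a).$$
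Apply the divergence theorem on $\Omega$ to $u|z|z$. The boundary term is nonnegative, so
$$2\int|z|^3(k_r-k_a)\le(d+1)\int|z|u\le C\tau\sigma.$$
With $v=v_{1/4}$, we also have $2\int z\cdot v\,(k_r-k_a)=\int u\operatorname{div}v$. The bounds $|z\cdot v-|z|^2|\le C|z|^3$ and $|\operatorname{div}v-d|\le C|z|$ give the first claim. ∎

### C.2 Dissipation

Let $\rho_0\in\mathcal K$, $\rho_i=J^i\rho_0$ and $m=\lceil T/\tau\rceil$. Let $\pi_i$ be the plan of step $i$, and define the nonnegative deficits
$$D_i=E(\pi_i)-\int U(\rho_i),\qquad D_i'=E(\pi_i)-\int U(\rho_{i-1}).$$

**Lemma 6 (Dissipation).** *We have $\sum_{i\le m}(D_i+D_i')\le C\tau$. Consequently, $\sum_{i\le m}(\sqrt{D_i}+\sqrt{D_i'})\le C$.*

*Proof.* Put $\nu=\rho_{i-1}$ and use the competitor $\tilde\pi(x,y)=k_{\nu(y)}(z)$. It has $E(\tilde\pi)=\int U(\nu)$. Its first marginal $\tilde\nu$ has mass $1$ and values in $[a,b]$. Monotonicity of $k_r$ in $r$ gives
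$$\int(\tilde\nu-r)_+\le\iint(k_{\nu(y)}-k_r)_+=\int(\nu-r)_+.$$
On $[a,b]$, the function $u\log u$ is an affine function plus $\int_a^b(u-r)_+\,dr/r$. Hence $\int\tilde\nu\log\tilde\nu\le\int\nu\log\nu$.

Translation invariance, evenness of the profiles and Lemma 5 give
$$\int w(\tilde\nu-\nu)=\iint\big(w(y+z)-w(y)-z\cdot\nabla w(y)\big)(k_{\nu(y)}-k_a)\le C\tau.$$
Optimality of $\pi_i$ therefore implies
$$D_i'\le2\tau\big(f(\rho_{i-1})-f(\rho_i)\big)+C\tau^2.$$
Summing gives $\sum D_i'\le C\tau$. By (2), $\sum(D_i-D_i')=4\tau\int(V(\rho_0)-V(\rho_m))\le C\tau$. The last claim follows from Cauchy–Schwarz. ∎

### C.3 One step

Fix a step, and write $\nu=\rho_{i-1}$, $\mu=\rho_i$ and $D=D_i$. Abbreviate $k_\mu=k_{\mu(x)}(z)$ and $s_\mu=\lambda(\mu(x))-|z|^2$. Define the following functions of $x$:
$$\delta=\mathcal E(\pi(x,x-\cdot))-U(\mu),\qquad j=\int z\pi\,dz,\qquad Y=\int|z|^2|\pi-k_\mu|\,dz,$$
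$$\Phi=\int\psi(s)\,dz,\qquad G=\Phi-\Psi(\lambda(\mu)).$$
Then $\int\delta=D$. For fixed $y$, the function $s$ is Lipschitz in $x$, with gradient $\nabla g-2z$ almost everywhere. Therefore
$$\nabla\Phi=\mu\nabla g-2j,\qquad\mu\nabla g=-2\tau(\nabla\mu+\mu\nabla w).\tag{10}$$

**Lemma 7 (Uniform estimates).** *We have*
$$|s-s_\mu|\le C\tau,\quad |j|\le C\sqrt\delta,\quad Y\le C\eta\sqrt\delta,\quad\int|z|(\pi+k_\mu)\,dz\le C\eta,\quad\|\nabla g\|_2\le C\sqrt\tau.$$

*Proof.* By (6), $|s-s_\mu|\le\operatorname{osc}g+4\alpha\tau\le C\tau$. Convexity then gives
$$\delta=\int\big[\psi(s_\mu)-\psi(s)+\pi(s-s_\mu)\big]dz\le\int(\pi-k_\mu)(s-s_\mu)\,dz\le C\tau.$$
The next three bounds follow from (8) and $\int|z|^2\pi\,dz\le\sigma^2+Y$.

For the last bound, note that shifting $x$ by $\pm e$, with $y$ fixed, preserves $\iint\psi(s)$. By convexity, $\iint\pi\,[s(x\pm e,y)-s(x,y)]\le0$. Add these two inequalities. The second difference of the squared distance is at most $2|e|^2$, so
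$$-\int(\mu(\cdot+e)-\mu)(g(\cdot+e)-g)\le2|e|^2.$$
Letting $e\to0$ along each axis gives $-\int\nabla\mu\cdot\nabla g\le2d$. By (10),
$$\int\mu|\nabla g|^2\le4d\tau-2\tau\int\mu\nabla w\cdot\nabla g.$$
Young's inequality and $\mu\ge a$ finish the proof. ∎

Closeness of $\pi$ to $k_\mu$ does not directly control $G$ uniformly in $R$, because $\psi'$ may be almost flat. We recover $G$ by integrating by parts.

**Lemma 8 (Pressure).** *For Lipschitz $\zeta$ with $|\zeta|\le1$, and $0<\varrho\le\frac14$,*
$$\Big|\int\zeta G\Big|\le C\tau\iint(\pi+k_\mu)\big(\mathbf 1_{|z|>\varrho}+\|\nabla\zeta\|_\infty\min\{|z|,\varrho\}\big)+C\Big(1+\frac{\sqrt\tau}\varrho\Big)\eta\sqrt D.$$

*Proof.* Let $v=v_\varrho$. Integration by parts in $x$, with $y$ fixed, gives
$$\iint\psi(s)(\zeta\operatorname{div}v+v\cdot\nabla\zeta)=\iint\zeta\,\pi\,v\cdot(2z-\nabla g),$$
where $\zeta=\zeta(x)$. With $x$ fixed, we have $\int\psi(s_\mu)\operatorname{div}v\,dz=2\int z\cdot v\,k_\mu\,dz$ and $\int\psi(s_\mu)v\,dz=0$. Subtracting, with $\Gamma=\psi(s)-\psi(s_\mu)$, we get
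$$\iint\Gamma\,(\zeta\operatorname{div}v+v\cdot\nabla\zeta)=2\iint\zeta\,z\cdot v\,(\pi-k_\mu)-\int\zeta\,\nabla g\cdot\Big(\int v\pi\,dz\Big)dx.$$
We have $\int\Gamma\,dz=G$ and $|\Gamma|\le C\tau(\pi+k_\mu)$. So the left side differs from $d\int\zeta G$ by at most the first term in the statement.

By oddness, $\int v\pi\,dz=j+\int(v-z)(\pi-k_\mu)\,dz$, which has norm at most $|j|+Y/\varrho$. The right side is therefore bounded by
$$2\|Y\|_1+\|\nabla g\|_2\big(\|j\|_2+\|Y\|_2/\varrho\big).$$
Apply Lemma 7. ∎

**Lemma 9 (Discrete equation).** *For $\varphi\in C^3$,*
$$\Big|\int\varphi(\mu-\nu)-\tau\int\big(\mu\mathcal L\varphi+P(\mu)\Delta\varphi\big)\Big|\le C\|\varphi\|_{C^3}\,\eta\,(\tau+\sqrt D).$$
*The sum of these errors over $i\le m$ is at most $C\eta\|\varphi\|_{C^3}$.*

*Proof.* Assume $\|\varphi\|_{C^3}\le1$, and put $Q(x,z)=\varphi(x-z)-\varphi(x)+z\cdot\nabla\varphi(x)$. Then $\int\varphi(\mu-\nu)=\int\nabla\varphi\cdot j-\iint Q\pi$. By (10) and (2),
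$$\int\varphi(\mu-\nu)=\tau\int\mu\mathcal L\varphi+2\tau\int P(\mu)\Delta\varphi+\frac12\int G\Delta\varphi-\iint Q\pi.\tag{11}$$
Lemmas 7 and 8, with $\varrho=\frac14$, bound the term containing $G$ by $C\eta(\tau+\sqrt D)$.

Replacing $\pi$ by $k_\mu$ in the last term costs at most $C\|Y\|_1\le C\eta\sqrt D$. Since $\int Q(x,z)\,dx=0$, we may also subtract $k_a$. Taylor's formula, the symmetries of the cube and Lemma 5 give
$$\iint Q\,(k_\mu-k_a)=\frac1{2d}\iint\Delta\varphi\,|z|^2(k_\mu-k_a)+O(\tau\sigma)=\tau\int P(\mu)\Delta\varphi+O(\tau\sigma).$$
This proves the one-step bound. Lemma 6 bounds the sum. ∎

## D Error bounds

*Proof of Proposition 2.* Since $\operatorname{Err}\le2$, we may assume $\alpha\le1$. Let $\|\varphi\|_{C^4}\le1$ and $\varphi_i=e^{(T-i\tau)\mathcal L}\varphi$. As $w$ is smooth, $\|\varphi_i\|_{C^4}\le C$. Hence $\varphi_i-\varphi_{i-1}=-\tau\mathcal L\varphi_{i-1}+O(\tau^2)$ uniformly. Telescoping gives
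$$\int\varphi(\rho_m-S_T\rho_0)=\sum_{i\le m}\Big[\int\varphi_{i-1}(\rho_i-\rho_{i-1})-\tau\int\rho_i\mathcal L\varphi_{i-1}\Big]+O(\tau).\tag{12}$$
Apply Lemma 9 and the bound $|P|\le b\alpha$ on $[a,b]$. ∎

*Proof of Proposition 3.* If $\ell_n\to0$ pointwise, then $\alpha_n\to0$, and $\sigma_n\to0$ by (9). Proposition 2 applies.

Conversely, given $0<r_-<1<r_+$, choose a smooth $w$ with $\min\rho_w<r_-$ and $\max\rho_w>r_+$. Proposition 1 gives $\ell_n(r_+)-\ell_n(r_-)\to0$. Since $\ell_n(r_-)\le0\le\ell_n(r_+)$, both terms tend to zero. ∎

*Proof of Proposition 6.* For entropy, $\psi'(s)=e^{s/\gamma}$. Thus $\ell(r)=\frac\gamma{4\tau}\log r$ and $\sigma^2\le bd\gamma/2$.

For $p>1$, we have $\psi'(s)=(s_+/\gamma p)^{1/(p-1)}$. For $r\le b$ and small $\gamma$, the profile is supported in a ball of radius $\sqrt{\lambda(r)}\le\frac12$. Scaling then gives
$$\lambda(r)=c_{d,p}\,(\gamma r^{p-1})^{\theta_p},\qquad\sigma^2\le b\lambda(b).$$
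In both cases, $\alpha\asymp\gamma^{\theta_p}/\tau$ and $\sigma^2\le C\alpha\tau$. The lower bound follows from Proposition 1, since $\rho_w\in\mathcal K$ implies $r_\pm\in[a,b]$.

For the upper bound, assume $\alpha\le1$. For entropy, $\psi=\gamma\psi'$, so $G=0$. For powers, $\psi=(p-1)R\circ\psi'$, so
$$G=(p-1)\Big(\delta-\int|z|^2(\pi-k_\mu)\,dz\Big).$$
By (8), $\|G\|_1+\iint|z|^2\pi\le C(\sigma^2+D)$ in both cases. By (11), each bracket in (12) is then $O(\alpha\tau+D_i)$. Lemma 6 gives $\operatorname{Err}\le C(\alpha+\tau)$.

For $p=2$, direct integration gives $\lambda(r)=((d+2)\gamma r/v_d)^{2/(d+2)}$ for each fixed $r$ and small $\gamma$. Hence
$$P(r)=\frac{\lambda(1)}{2(d+4)\tau}\Big(r^{\frac{d+4}{d+2}}-1\Big),$$
and (5) follows from Proposition 4, which is proved in Appendix F. ∎

*Proof of Proposition 7.* Fix $r_\pm$ as in Proposition 1. For small $\varepsilon$, that proposition gives $\lambda(1)-\lambda(r_-)\le C\varepsilon\tau$. Fix $\theta$ with $(1-\theta)^{-d/2}r_-<1$. By (7), $k_1$ has mass at least $1-(1-\theta)^{-d/2}r_-$ in a ball of radius $C\sqrt{\varepsilon\tau}$. Hence $k_1(0)\ge c(\varepsilon\tau)^{-d/2}$.

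Take $\nu\equiv1$ and let $x$ maximize $g$. Then (6) gives $g(x)+h(x)\ge\lambda(1)$, so $\pi(x,x)\ge k_1(0)$. ∎

## E Attainable diffusions

*Proof of Proposition 5.* Let $\Theta$ be admissible. Then $M_\Theta$ tends to $0$ at $-\infty$ by dominated convergence, and $M_\Theta(t)\ge ct^{d/2}$ for large $t$.

Suppose $M_\Theta(t)=M_\Theta(t')<\infty$ with $t<t'$. Then $\Theta(u)=\Theta(u+t'-t)$ for almost every $u<t$. So $\Theta$ is constant on $(-\infty,t')$, and finiteness forces that constant to be zero. Thus $M_\Theta$ takes each value in $(0,\infty)$ at most once. Its generalized inverse is therefore finite, continuous, and $O(r^{2/d})$ as $r\to\infty$.

**Necessity.** Suppose $\ell_n\to\ell$. Put
$$\Theta_n(t)=(4\tau_n)^{d/2}\psi_n'(\lambda_n(1)+4\tau_nt),\qquad M_n(t)=\int_{\Omega/\sqrt{4\tau_n}}\Theta_n(t-|z|^2)\,dz.$$
Then $M_n(\ell_n(r))=r$. By Helly's theorem, a subsequence of $\Theta_n$ converges pointwise to a nondecreasing $\Theta$ with values in $[0,\infty]$. For $t<\ell(r)$, Fatou's lemma gives $M_\Theta(t)\le r$.

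Now let $t>\ell(r)$ with $M_\Theta(t)<\infty$, and pick $t'\in(\ell(r),t)$. Then $\Theta(t')<\infty$. By (9), for each $\varepsilon>0$ there is a fixed ball on which $\Theta_n(\ell_n(r)-|z|^2)$ has mass at least $r-\varepsilon$. For large $n$, this function is at most $\Theta_n(t'-|z|^2)$, which is uniformly bounded. Dominated convergence gives $M_\Theta(t)\ge r-\varepsilon$.

Hence $M_\Theta\le r$ to the left of $\ell(r)$, and $M_\Theta\ge r$ to the right. So $\Theta$ is admissible and $\ell$ is the generalized inverse of $M_\Theta$.

**Sufficiency.** Given an admissible $\Theta$, put
$$\Theta_n(t)=\frac{e^t}n+n\int_{t-1/n}^t\min\{\Theta(u),n\}\mathbf 1_{u>-n}\,du.$$
This function is continuous, increases strictly from $0$ to $\infty$, and is integrable at $-\infty$. Define $\psi_n$ by $\psi_n(-\infty)=0$ and $\psi_n'(s)=(4\tau_n)^{-d/2}\Theta_n(s/4\tau_n)$. Its conjugate $R_n$ is a regularizer.

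We have $\Theta_n\to\Theta$ almost everywhere and $\Theta_n\le\Theta+e^t/n$. Together with Fatou's lemma, this gives $\Psi_n'(4\tau_nt)\to M_\Theta(t)$ for every $t$. Therefore $\lambda_n(r)/4\tau_n\to\ell(r)$. Since $\ell(1)=0$, we get $\ell_n\to\ell$.

**Powers.** The relation $P'=\kappa r^{q-1}$ means $\ell'=\kappa r^{q-2}$. The growth bound excludes $q>1+2/d$. For the other values, choose $c>0$ and $t_0$ suitably, put $\beta=\frac1{q-1}-\frac d2$, and take:

- $\Theta(t)=c(t-t_0)^\beta\mathbf 1_{t>t_0}$ if $1<q\le1+2/d$;
- $\Theta(t)=ce^{t/\kappa}$ if $q=1$;
- $\Theta(t)=c(t_0-t)^\beta$ for $t<t_0$, and $\Theta(t)=\infty$ otherwise, if $q<1$.

By scaling, $M_\Theta$ is a multiple of $|t-t_0|^{1/(q-1)}$ or of $e^{t/\kappa}$ wherever it is positive and finite. Its inverse has the required form. ∎

## F Convergence

We prove Proposition 4. Choose $K$ with $\rho_0\in\mathcal K$. The $\alpha_n$ are bounded, so the constants of Appendix C are uniform in $n$. By (9), $\eta_n\to0$. By Proposition 5, $\ell$ is continuous. Since the $\ell_n$ are monotone, $P_n\to P$ uniformly on $[a,b]$.

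We usually omit the index $n$. For a function $F$ attached to each step, write
$$\langle F\rangle=\sum_{i\le m}\tau\int F_i\,dx.$$
Call such a sequence of functions **slowly varying** if $\langle|F(\cdot+\sqrt\tau e)-F|\rangle\to0$ for every $e\in\mathbb R^d$. Write $F^{[t]}$ for convolution with a fixed smooth, even, compactly supported probability kernel at scale $t$.

By (9) and Lemma 7, uniformly in $n$, the step and $x$,
$$\int_{|z|>L\sqrt\tau}(\pi+k_\mu)\,dz\le\omega(L),\qquad\text{where }\omega(L)\to0\text{ as }L\to\infty.\tag{13}$$
Applying (8) to both families of sections of $\pi$, and then Lemma 6, gives
$$\langle Y\rangle+\Big\langle\int|z|^2|\pi-k_{\nu(x-z)}|\,dz\Big\rangle=o(\tau).\tag{14}$$

The main difficulty is to exclude oscillation of $\mu$ at the scale $\sqrt\tau$. Fix $\Lambda\ge1$ and cut the profiles at the height $t=\Lambda\tau^{-d/2}$. Put
$$B(r)=\int\min\{k_r,t\}\,dz,\qquad H(r)=\int_a^r\Big(1-\frac{B(u)}u\Big)du.$$
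Both functions are nondecreasing. For $a\le r<r'\le b$, we claim that
$$(r'-r)^2\le8b\,\big[B(r')-B(r)+H(r')-H(r)\big].\tag{15}$$
This is clear if $B(r')-B(r)\ge(r'-r)/4$. Otherwise $u-B(u)\ge(r'-r)/4$ on the upper half of $[r,r']$, and the increment of $H$ suffices.

**Step 1: the part below the cut.** We show that $B(\mu)$ is slowly varying. By (14),
$$\Big\langle\int|z|^2|k_{\mu(x)}(z)-k_{\nu(x-z)}(z)|\,dz\Big\rangle=o(\tau).$$
The substitution $(x,z)\mapsto(x-2z,-z)$ gives the same bound with $\mu(x-2z)$ in place of $\mu(x)$. Put $F(x,u)=\min\{\tau^{d/2}k_{\mu(x)}(\sqrt\tau u),\Lambda\}$. For fixed $L$, it follows that
$$\Big\langle\int_{|u|\le L}|u|^2|F(x,u)-F(x-2\sqrt\tau u,u)|^2du\Big\rangle\to0.$$
Let $\hat F(\xi,u)$ be the Fourier coefficient in $x$ at the angular frequency $\xi/\sqrt\tau$. Plancherel's identity gives
$$\sum_i\tau\sum_\xi\int_{|u|\le L}|u|^2\sin^2(\xi\cdot u)\,|\hat F_i(\xi,u)|^2du\to0.$$

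Let $B_L=\int_{|u|\le L}F\,du$ and $A_\xi=\{|u|\le L:|u|\,|\sin(\xi\cdot u)|<\theta\}$. By Cauchy–Schwarz,
$$|\hat B_L(\xi)|^2\le2|A_\xi|\int_{|u|\le L}|\hat F|^2du+\frac{CL^d}{\theta^2}\int_{|u|\le L}|u|^2\sin^2(\xi\cdot u)|\hat F|^2du.$$
For fixed $\varepsilon>0$, we have $\sup_{|\xi|\ge\varepsilon}|A_\xi|\to0$ as $\theta\to0$. Sum over $|\xi|\ge\varepsilon$ and over the steps, use $F\le\Lambda$, and let $n\to\infty$ and then $\theta\to0$. This shows that the part of $B_L$ with $|\xi|\ge\varepsilon$ tends to zero in space-time $L^2$.

The remaining part changes by $O(\varepsilon|e|)$ in $L^2$ under a shift by $\sqrt\tau e$. So $B_L$ is slowly varying. Since $|B(\mu)-B_L|\le\omega(L)$, so is $B(\mu)$.

**Step 2: the part above the cut.** Put $\pi^\sharp=(\pi-t)_+$. The profile $k_\mu$ is radially nonincreasing and has mass at most $b$. Hence $k_\mu(z)>t$ implies $|z|\le C\sqrt\tau\Lambda^{-1/d}$. Since $\pi^\sharp\le(k_\mu-t)_++|\pi-k_\mu|$,
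$$\Big(\int|z|\pi^\sharp dz\Big)^2\le C(\tau\Lambda^{-2/d}+Y).$$

Write $\int\pi^\sharp dz=\mu-B(\mu)+X$, so that $X=\int(\min\{k_\mu,t\}-\min\{\pi,t\})\,dz$. Then $|X|\le b$. Splitting the integral at $|z|=\theta\sqrt\tau$ gives
$$|X|\le C\Lambda\theta^d+Y/(\theta^2\tau)\qquad\text{for every }\theta>0.$$
By (14), $\langle X^2\rangle\to0$.

For fixed $y$, the vector $\pi^\sharp(\nabla g-2z)$ is the $x$-gradient of a $C^1$ function of $s$. Its integral in $x$ therefore vanishes. Multiply this identity by $\zeta(y)$, where $|\zeta|\le1$, $\|\nabla\zeta\|_\infty\le C/(\varepsilon\sqrt\tau)$ and $0<\varepsilon\le1$. Integrating in $y$ and replacing $\zeta(y)$ by $\zeta(x)$ gives
$$\Big|\iint\zeta(x)\pi^\sharp\nabla g\Big|\le\iint\big(2+\|\nabla\zeta\|_\infty|\nabla g|\big)|z|\pi^\sharp\le\frac C\varepsilon\Big(\tau\Lambda^{-2/d}+\int Y\Big)^{1/2},$$
where we used $\|\nabla g\|_2\le C\sqrt\tau$. By (10), $(\mu-B(\mu))\nabla g=-2\tau\nabla H(\mu)+O(\tau)$. Thus
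$$\sqrt\tau\,\Big|\int\zeta\nabla H(\mu)\Big|\le\frac C\varepsilon\Big(\Lambda^{-2/d}+\frac1\tau\int Y\Big)^{1/2}+C\|X\|_2+C\sqrt\tau.$$
This applies to $\zeta=\zeta_0^{[\varepsilon\sqrt\tau]}$ for every $|\zeta_0|\le1$. By duality,
$$\big\langle\sqrt\tau\,|\nabla H(\mu)^{[\varepsilon\sqrt\tau]}|\big\rangle\le C\varepsilon^{-1}\Lambda^{-1/d}+o(1).$$

Lemma 7 and (10) also give $\|\nabla H(\mu)\|_2\le C/\sqrt\tau$. So the mollification changes $H(\mu)$ by at most $C\varepsilon$ in $L^2$. Combining these bounds with Step 1 and (15),
$$\limsup_n\big\langle|\mu(\cdot+\sqrt\tau e)-\mu|^2\big\rangle\le C\big(\varepsilon+|e|\,\varepsilon^{-1}\Lambda^{-1/d}\big).$$
Let $\Lambda\to\infty$ and then $\varepsilon\to0$. We conclude that $\mu$ is slowly varying.

**Step 3: identification of the pressure.** Put
$$Z=\mu+\frac{\Phi-\Psi(\lambda(1))}{2\tau}=\mu+2P_n(\mu)+\frac G{2\tau}.$$
By (10), $\nabla Z=-\mu\nabla w-j/\tau$. Lemmas 6 and 7 give
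$$\langle|\nabla Z|^2\rangle\le C.\tag{16}$$
So $Z$ is slowly varying. The same holds for $P_n(\mu)$, by Step 2 and the uniform convergence of $P_n$ to a continuous function. Hence $G/\tau$ is slowly varying. It is also bounded, so dominated convergence gives $\langle|G-G^{[L^2\sqrt\tau]}|\rangle=o(\tau)$ for fixed $L\ge1$.

For large $n$, apply Lemma 8 with $\varrho=L\sqrt\tau$ and $\zeta=\zeta_0^{[L^2\sqrt\tau]}$, where $|\zeta_0|\le1$. By (13),
$$\|G^{[L^2\sqrt\tau]}\|_1\le C\tau\big(\omega(L)+L^{-1}\big)+C\eta\sqrt D.$$
Sum over the steps using Lemma 6, and let $n\to\infty$ and then $L\to\infty$. This gives
$$\langle|G|/\tau\rangle\to0.\tag{17}$$

**Step 4: compactness and the equation.** Put $\rho^n(t)=J_n^{\lceil t/\tau_n\rceil}\rho_0$. Since $P_n$ is increasing, increments of $\mu$ are bounded by those of $\mu+2P_n(\mu)$. Thus (16) and (17) give, uniformly in $e$,
$$\int_0^T\|\rho^n(t,\cdot+e)-\rho^n(t)\|_1\,dt\le C|e|+o(1).\tag{18}$$
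Lemma 9 gives
$$\Big|\int\varphi\,(\rho^n(t)-\rho^n(t'))\Big|\le C\|\varphi\|_{C^3}\big(|t-t'|+\eta_n\big).$$
By a diagonal argument, a subsequence converges weakly-$*$ in $L^\infty$, at every $t\in[0,T]$, to some $\rho(t)$. Its spatial mollifications at any fixed scale converge in space-time $L^1$. By (18), so does the subsequence itself.

Summing Lemma 9 and passing to the limit gives
$$\int\varphi\rho(t)-\int\varphi\rho_0=\int_0^t\!\!\int\big(\rho\mathcal L\varphi+P(\rho)\Delta\varphi\big).$$
By (16) and (17), $\rho+2P(\rho)\in L^2(0,T;H^1)$. Both $\rho$ and $P(\rho)$ are Lipschitz functions of this quantity, so they belong to the same space. Hence $\partial_t\rho\in L^2(0,T;H^{-1})$ and $\rho\in C([0,T];L^2)$. Thus $\rho$ is a weak solution of (4).

**Step 5: uniqueness and uniformity in time.** Let $u=\rho-\rho'$ be the difference of two weak solutions, and let $\phi=(-\Delta)^{-1}u$. Monotonicity of $P$ gives
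$$\frac12\frac d{dt}\|\nabla\phi\|_2^2\le-\|u\|_2^2-\int u\,\nabla w\cdot\nabla\phi\le\frac14\|\nabla w\|_\infty^2\|\nabla\phi\|_2^2.$$
Grönwall's inequality gives $u=0$. So the whole sequence converges in space-time $L^1$ on every bounded time interval.

Finally, let $t=i\tau_n\le T$ and $0<t'<1$. Since $\rho^n(t+t')=J_n^i\rho^n(t')$, Lemma 2 gives
$$\|\rho^n(t)-\rho(t)\|_1\le\|\rho_0-\rho^n(t')\|_1+\|\rho^n(t+t')-\rho(t+t')\|_1+\|\rho(t+t')-\rho(t)\|_1.$$
Average over $t'\in(0,\varepsilon)$, take the maximum over $i$, and let $n\to\infty$. The limit superior is at most twice the modulus of continuity of $\rho:[0,T+1]\to L^1$ at $\varepsilon$. Letting $\varepsilon\to0$ proves Proposition 4. ∎
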